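# Unweighted Convex Co-Embedding Completes Low-Rank Sign Matrices at the Optimal Rate under Arbitrary Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex matrix completion usually penalizes the singular values of the completed matrix. Under an arbitrary sampling distribution, the known guarantees for such penalties require order $n^{3/2}$ observations, where $n$ counts rows and columns. Near-linear guarantees have relied on frequency weights or max-norm constraints. We show that neither is necessary. Adding a log-determinant term to the co-embedding objective gives a convex penalty on the singular values alone. Given $r$ and $m$ noiseless entries of a rank-$r$ sign matrix, drawn from any distribution, its minimizer has expected error at most $18rn/(m+1)$ under that distribution. This is minimax optimal up to a constant. In contrast, every fixed convex singular value penalty with a linear asymptote misses this rate by an unbounded factor. For an arbitrary bounded real matrix, a tuning-free Schatten norm interpolant has squared error within $O(\log^2 n)$ times the best trade-off between $rn/m$ and the error of a bounded rank-$r$ approximation. We also quantify the gain from imperfect side information when instances are sampled roughly evenly and labels arbitrarily.

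## Introduction

Matrix completion predicts the entries of an $N\times L$ matrix from a sample of them. The standard convex method embeds the row and column objects in a common space and minimizes the total squared length of the embeddings, which amounts to minimizing the nuclear norm. In applications, some rows and columns are observed far more often than others. One therefore wants guarantees for every sampling distribution, with error measured under that same distribution.

Let $n=N+L$. A matrix of constant rank has $O(n)$ parameters, but the distribution-free guarantee for the nuclear norm requires order $n^{3/2}$ observations (Shamir and Shalev-Shwartz 2014). This is tight for learning the nuclear norm ball (Hazan, Kale, and Shalev-Shwartz 2012). The established remedies give up penalties that depend only on singular values. They weight rows and columns by their frequencies, or bound each embedding separately.

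Guo (2017) proposed a convex co-embedding with side information on the rows and an unweighted nuclear norm, and suggested that it has distribution-free sample complexity $O(n\log n)$. This figure is read off a bound of order $\tau^2\log n$, where $\tau$ is the nuclear norm radius. A radius that accommodates a binary matrix $Y$ has $\tau^2\ge\|Y\|_F^2$, so the argument covers only matrices with $O(n)$ nonzero entries. It leaves open whether an unweighted convex co-embedding can have near-linear sample complexity under arbitrary sampling.

We show that it can, even without side information. The needed ingredient is a small amount of curvature in the penalty.

- For noiseless sign matrices of known rank at most $r$, a logarithmic correction to the nuclear norm gives the optimal expected error $O(rn/m)$ under every distribution (Theorem 1).
- For labels separable with a margin, the same program exploits side information. Suppose instances are sampled roughly evenly and $d$ features predict all but a known fraction $\theta^2$ of the energy of the instance embeddings. Then $d+L+\theta^2N$ replaces $n$, at a square-root rate (Theorem 2 and Corollary 1).
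- For any matrix with entries in $[-1,1]$, minimum Schatten-$(1+1/\log n)$ norm interpolation adapts to the rank and tolerates arbitrary deviations from low rank, at the price of a factor $O(\log^2n)$ (Theorem 3).
- No fixed convex penalty that stays within a bounded distance of a linear function attains the rate $O(n/m)$, even at rank three (Theorem 4).

Our penalties have sublevel sets that contain nuclear norm balls of comparable radius, so uniform convergence over those sets cannot give Theorems 1 and 3. We analyze the minimizer itself. Its optimality conditions show that minimizing the second moments of the embedding lengths also controls their fourth moments. Curvature converts this control into a bound on the leave-one-out error.

## Related Work

**Matrix Completion.** Under uniform sampling and incoherence, nuclear norm minimization achieves exact recovery with the optimal order of observations (Hariri 2026). For non-uniform sampling with noise, Salakhutdinov and Srebro (2010) gave an example requiring order $n^{4/3}$ observations and introduced the weighted nuclear norm. Near-linear distribution-free bounds are known for a smoothed version of that norm (Foygel et al. 2011) and for the max-norm (Srebro and Shraibman 2005). For sign matrices, Herbster, Pasteris, and Pontil (2016) gave a near-optimal online mistake bound, and Liu et al. (2021) removed its logarithm. These methods use frequency weights or the individual embedding lengths. The rate in Theorem 1 was thus attainable by other means. To our knowledge, no near-linear distribution-free bound was known for a convex penalty on the singular values alone.

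**Label Embedding and Side Information.** Convex co-embedding is due to Mirzazadeh, Guo, and Schuurmans (2014). Imperfect features are studied by Chiang, Hsieh, and Dhillon (2015), Guo (2017), and Yang and Ma (2026). For $d$-dimensional features and arbitrary sampling, Ledent et al. (2021) obtain $\tilde O(d^{3/2}\sqrt r)$ samples without weights and $\tilde O(rd)$ with weights. Theorem 2 has the form of the multitask bound of Maurer and Pontil (2013), but allows arbitrary label frequencies.

**Curved Regularizers.** The log-determinant has been used in metric learning (Davis et al. 2007) and, together with bounds on the diagonal, in online prediction (Christiano 2014; Liu et al. 2021). Schatten norms with exponent near one are standard strongly convex substitutes for the nuclear norm (Kakade, Shalev-Shwartz, and Tewari 2012). Akhtiamov et al. (2026) report good completion results with exponent $1.05$. Our use of multipliers to count leave-one-out errors follows the classical analysis of support vector machines (Vapnik 1998). Inequality (9) below is a weighted form of the spectral margin bound of Forster (2002).

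## Approach

**Notation.** We write $\|\cdot\|_F$, $\|\cdot\|_{sp}$, $\|\cdot\|_{tr}$ and $\|\cdot\|_p$ for the Frobenius, spectral, nuclear and Schatten-$p$ norms. The Euclidean norm of a vector is $\|\cdot\|$, the $i$-th row of $A$ is $A_i$, and $\circ$ is the entrywise product. Logarithms are natural. The dilation of $A$ is

$$\mathcal D(A)=\begin{bmatrix}0&A\\A^\top&0\end{bmatrix}.$$

We use the standard facts

$$\|A\|_{tr}=\min_{A=ZB^\top}\tfrac12\big(\|Z\|_F^2+\|B\|_F^2\big),\qquad \langle\Lambda,ZB^\top\rangle\le\|\Lambda\|_{sp}\|Z\|_F\|B\|_F. \tag{1}$$

The max-norm $\|A\|_{\max}$ is the minimum of $\max_i\|Z_i\|\max_j\|B_j\|$ over factorizations $A=ZB^\top$. If $A$ has rank $r$ and entries in $[-1,1]$, then $\|A\|_{\max}\le\sqrt r$ (Linial et al. 2007). We use this norm only to describe targets.

### The Learning Problem

The label matrix $Y\in\mathbb R^{N\times L}$ is fixed. We draw $m$ positions independently from an unknown distribution $P$, and observe $Y$ on the set $\Omega$ of drawn positions. For $Y\in\{\pm1\}^{N\times L}$, the error of a score matrix $M$ is

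$$\operatorname{err}(M)=P\{(i,j):Y_{ij}M_{ij}\le 1/2\}.$$

This is at least the probability of predicting the wrong sign.

A sign matrix $Y$ has *margin complexity at most $R$* if some $A$ with $\|A\|_{\max}\le R$ satisfies $Y_{ij}A_{ij}\ge1$ for all $i,j$. Rank $r$ implies margin complexity at most $\sqrt r$. Recoding $\{0,1\}$ labels as signs raises the rank by at most one.

### Co-Embedding with Curvature

Let $X\in\mathbb R^{N\times D}$ have rows $x_i^\top$. Without side information we take $X=I_N$. The instances are embedded as the rows of $XW$, and the labels as the rows of $B$. The joint Gram matrix and the scores are

$$G=\begin{bmatrix}W\\B\end{bmatrix}\begin{bmatrix}W\\B\end{bmatrix}^\top=\begin{bmatrix}G_W&V\\V^\top&G_B\end{bmatrix},\qquad M=XV.$$

The usual objective is $\operatorname{tr}G=\|W\|_F^2+\|B\|_F^2$. For $\mu>0$, we instead solve

$$\min_{G\succ0}\ \operatorname{tr}G-\mu\log\det G\qquad\text{s.t.}\quad Y_{ij}(XV)_{ij}\ge1\ \text{ for }(i,j)\in\Omega. \tag{2}$$

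The objective is strictly convex with compact sublevel sets. The minimizer therefore exists and is unique whenever the constraints are feasible.

**Proposition 1** *Minimizing the objective of (2) over $G_W$ and $G_B$ gives a constant plus $2\sum_k\varphi_\mu(\sigma_k(V))$, where*

$$\varphi_\mu(\sigma)=\int_0^\sigma\frac{2t\,dt}{\mu+\sqrt{\mu^2+4t^2}}=\sigma-\frac\mu2\log\Big(1+\frac\sigma\mu\Big)+O(\mu). \tag{3}$$

*Proof:* The optimality condition is that both diagonal blocks of $\mu G^{-1}$ are identities. Work in the singular bases of $V$. For each singular value $\sigma$, take a $2\times2$ block with off-diagonal entries $\sigma$ and diagonal entries $q=(\mu+\sqrt{\mu^2+4\sigma^2})/2$. Put $\mu$ on the remaining diagonal. Since $q^2-\sigma^2=\mu q$, the condition holds.

Each block contributes $2q-\mu\log(\mu q)$, whose derivative in $\sigma$ is $2\sigma/q$. The last expression in (3) follows from $(\mu+\sigma)/2\le q\le\mu+\sigma$. ■

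For $X=I_N$, program (2) is therefore the case $\varphi=\varphi_\mu$ of

$$\min_M\ \sum_k\varphi(\sigma_k(M))\qquad\text{s.t.}\quad Y_{ij}M_{ij}\ge1\ \text{ for }(i,j)\in\Omega. \tag{4}$$

For real-valued or noisy labels, we assume $n\ge3$ and use

$$\min_M\ \|M\|_p\qquad\text{s.t.}\quad M_{ij}=Y_{ij}\ \text{ for }(i,j)\in\Omega,\qquad p=1+\frac1{\log n}. \tag{5}$$

This norm is strictly convex and satisfies $\|M\|_p\le\|M\|_{tr}\le e\|M\|_p$.

## Theoretical Analysis

Consider an estimator $M(\Omega)$ whose loss $\ell_{ij}\ge0$ vanishes at observed positions. Let $\Omega^+$ be the set of positions in $m+1$ draws. The draws are exchangeable, and a held-out draw costs nothing if its position occurs among the others. Hence

$$\mathbb E\,\mathbb E_{(i,j)\sim P}\,\ell_{ij}(M(\Omega))\le\frac1{m+1}\,\mathbb E\sum_{(i,j)\in\Omega^+}\ell_{ij}\big(M(\Omega^+\setminus\{(i,j)\})\big). \tag{6}$$

For Theorems 1 and 3, we bound the sum on the right for every set of positions.

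### Optimality and Stability

For the solution $G$ of (2), write $z_i=x_i^\top G_Wx_i$ and $s_j=(G_B)_{jj}$. These are the squared lengths of the instance and label embeddings.

**Lemma 1** *There is an entrywise nonnegative matrix $\lambda$, supported on $\Omega$, such that $\Lambda=\lambda\circ Y$ and $\Gamma=X^\top\Lambda$ satisfy*

$$\mu G^{-1}=I-\mathcal D(\Gamma),\qquad \Lambda_{ij}M_{ij}=\lambda_{ij},\qquad\|\Gamma\|_{sp}<1. \tag{7}$$

*Moreover, $s=\mu\mathbf 1+\lambda^\top\mathbf 1$, and $G_W-\mu I$ is positive semidefinite with trace $\sum_{ij}\lambda_{ij}$. If $X=I_N$, then $z=\mu\mathbf 1+\lambda\mathbf 1$.*

*Proof:* The constraints are affine and the domain is open, so the KKT conditions hold. They are the two identities in (7). The norm bound follows from $G\succ0$.

Multiplying the first identity by $G$ gives $G_W=\mu I+\Gamma V^\top$ and $G_B=\mu I+\Gamma^\top V$. The second identity then gives the stated diagonals and trace. Finally, block inversion gives $G_W=\mu(I-\Gamma\Gamma^\top)^{-1}\succeq\mu I$. ■

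**Lemma 2** *Fix $(i,j)\in\Omega$, and let primes refer to the solution for $\Omega\setminus\{(i,j)\}$. If $Y_{ij}M'_{ij}\le1/2$, then*

$$\lambda_{ij}z'_is_j\ge\mu/4\qquad\text{and}\qquad\lambda_{ij}z_is_j\ge\mu/9.$$

*Proof:* Put $\Delta=Y_{ij}(M_{ij}-M'_{ij})\ge1/2$, $\eta=2\lambda_{ij}/\mu$, and

$$J=\langle G'^{-1}-G^{-1},\,G-G'\rangle.$$

By (7), $\mu J=2\langle\Lambda-\Lambda',M-M'\rangle$. An observed position $e\ne(i,j)$ contributes

$$\lambda_e(1-Y_eM'_e)+\lambda'_e(1-Y_eM_e)\le0$$

to the last inner product, and $(i,j)$ contributes $\lambda_{ij}\Delta$. Thus $J\le\eta\Delta$.

Let $S=G'^{-1/2}G^{1/2}$. Direct expansion shows that

$$G-G'=G'^{1/2}(S-S^{-\top})G^{1/2},\qquad\|S-S^{-\top}\|_F^2=J.$$

Consequently, for all vectors $u,v$,

$$\big(u^\top(G-G')v\big)^2\le J\,(u^\top G'u)(v^\top Gv). \tag{8}$$

Take $u=(x_i,0)$ and $v=(0,e_j)$. Then $\Delta\le\eta z'_is_j$, which gives the first claim.

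Next take $u=v=(x_i,0)$. Then $(z_i-z_i')^2\le Jz_iz_i'$, so $z'_i\le(2+J)z_i$. Therefore $\Delta\le\eta(2+\eta\Delta)z_is_j$. Divide by $\Delta$ and use $z_is_j\ge M_{ij}^2\ge1$. The number $y=\eta z_is_j$ then satisfies $1\le4y+y^2$. Hence $y\ge\sqrt5-2>2/9$. ■

### The Optimal Distribution-Free Rate

**Theorem 1** *Let $Y\in\{\pm1\}^{N\times L}$ have margin complexity at most $R$. Let $\hat M$ be given by (2) with $X=I_N$ and $\mu=R$. For every distribution $P$ and every $m$,*

$$\mathbb E\operatorname{err}(\hat M)\le\frac{18R^2(N+L)}{m+1}.$$

*In particular, one can take $R^2=r$ when $\operatorname{rank}(Y)\le r$.*

*Proof:* Fix any set of observed positions, and let $A$ witness the margin complexity. For entrywise nonnegative vectors $u,v$, (1) and (7) give

$$u^\top\lambda v\le\sum_{ij}\lambda_{ij}Y_{ij}A_{ij}u_iv_j=\langle\Lambda,\operatorname{diag}(u)A\operatorname{diag}(v)\rangle\le R\|u\|\|v\|. \tag{9}$$

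Since $\lambda$ is nonnegative, this means $\|\lambda\|_{sp}\le R$. Lemma 1 now bounds the fourth moments of the embedding lengths:

$$\|z\|\le\mu\sqrt N+R\sqrt L\le R\sqrt{2n},\qquad\|s\|\le\mu\sqrt L+R\sqrt N\le R\sqrt{2n}. \tag{10}$$

By Lemma 2, the number of leave-one-out errors is at most

$$\frac9\mu\,z^\top\lambda s\le\frac{9R}\mu\,\|z\|\|s\|\le18R^2n.$$

Now apply (6). ■

A standard argument shows that no estimator does better by more than a constant factor. Suppose $r\le N\le L$ and $m\ge rL\ge2$. Fill the first $r$ rows with independent random signs, and copy the first row into the others. Give mass $1/m$ to each of $rL-1$ free entries, and the remaining mass to the last one. Each of the former is unseen with probability at least $1/4$. Every estimator then has expected sign error at least $(rL-1)/(8m)$.

### Predictive Side Information

**Theorem 2** *Let $Y\in\{\pm1\}^{N\times L}$. Suppose $Y_{ij}(XW^*B^{*\top})_{ij}\ge1$ for all $i,j$, where $\|W^*\|_F\le\omega$ and $\|B^*_j\|\le1$. Let $\hat M$ be given by (2) with $\mu=\omega/\sqrt L$. For every $P$, with $\Sigma=\mathbb E_{(i,j)\sim P}[x_ix_i^\top]$,*

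$$\mathbb E\operatorname{err}(\hat M)\le6\omega\sqrt{\frac{\operatorname{tr}\Sigma+L\|\Sigma\|_{sp}}{m+1}}.$$

*Proof:* Put $\nu=\operatorname{tr}\Sigma+L\|\Sigma\|_{sp}$. For any observed set, the vector $v=\lambda^\top\mathbf 1$ satisfies

$$\|v\|^2=\sum_{ij}\lambda_{ij}v_j\le\langle\Gamma,W^*B^{*\top}\operatorname{diag}(v)\rangle\le\omega\|v\|.$$

Hence $\|v\|\le\omega$ and $\sum_{ij}\lambda_{ij}\le\omega\sqrt L=\mu L$. Lemma 1 gives

$$\sum_{ij}\lambda_{ij}s_j=\sum_jv_j(\mu+v_j)\le2\omega^2,\qquad\mathbb E_{(i,j)\sim P}\,z_i=\langle\Sigma,G_W\rangle\le\mu\nu. \tag{11}$$

Draw $m+1$ positions, hold out the last one $(i,j)$, and fix $\beta>0$. By Lemma 2, an error implies one of two events.

The first is that the solution trained on the other $m$ draws has $z_i'>\mu\beta$. That solution is independent of $(i,j)$, so (11) and Markov's inequality bound the probability by $\nu/\beta$.

The second is that $(i,j)$ was drawn only once and $\lambda_{ij}s_j\ge1/(4\beta)$ in the solution for $\Omega^+$. By (11), at most $8\beta\omega^2$ draws have this property. By exchangeability, its probability is at most $8\beta\omega^2/(m+1)$.

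Add the two bounds and optimize over $\beta$. ■

The theorem also covers imperfect features. Let $\Pi$ be the orthogonal projection onto the column space of a given $N\times d$ feature matrix.

**Corollary 1** *Suppose $Y_{ij}(Z^*B^{*\top})_{ij}\ge1$ for all $i,j$, where, for some $\theta\in[0,1]$,*

$$\|B^*_j\|\le1,\qquad\|Z^*\|_F^2\le R^2N,\qquad\|(I-\Pi)Z^*\|_F^2\le\theta^2R^2N.$$

*Run (2) with $X=\sqrt N\,(\Pi+\theta(I-\Pi))$ and $\mu=R\sqrt{2/L}$. If every row has probability at most $\kappa/N$ under $P$, then*

$$\mathbb E\operatorname{err}(\hat M)\le9R\sqrt{\frac{\kappa\,(d+L+\theta^2N)}{m+1}}.$$

*Proof:* Let $X^\dagger$ be the pseudoinverse of $X$. Then $W^*=X^\dagger Z^*$ satisfies $XW^*=Z^*$ and $\|W^*\|_F^2\le2R^2$. Also $\Sigma\preceq\kappa(\Pi+\theta^2(I-\Pi))$. Apply Theorem 2. ■

For $\theta>0$ and $Z=XW$, the instance penalty here is $(\|\Pi Z\|_F^2+\theta^{-2}\|Z-\Pi Z\|_F^2)/N$. In the spirit of Guo (2017), it charges for disagreement between the embeddings and their prediction from the features. The distribution of the observed label may depend on the instance in any way.

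### Real-Valued and Noisy Labels

Write $\|A\|_P^2=\mathbb E_{(i,j)\sim P}A_{ij}^2$. Noise is treated as part of the fixed matrix $Y$, so it may be adversarial, and repeated observations of an entry agree.

**Theorem 3** *Let $Y\in[-1,1]^{N\times L}$ be arbitrary, and let $\hat M$ be the solution of (5) with its entries clipped to $[-1,1]$. There is an absolute constant $C$ such that, for every $P$ and $m$,*

$$\mathbb E\|\hat M-Y\|_P^2\le C\log^2n\cdot\inf_A\left\{\|A-Y\|_P^2+\frac{(1+\|A\|_{\max}^2)\,n}{m+1}\right\}.$$

*In particular, if $Y$ has rank $r\ge1$, the error is $O(rn\log^2n/m)$.*

*Proof:* Let $\delta=p-1$, $f(x)=\operatorname{sgn}(x)|x|^\delta$ and $g(x)=\operatorname{sgn}(x)|x|^{p/2}$. Fix an observed set $\Omega$. Let $M$ be the unclipped solution, and put $H=\mathcal D(M)$.

The gradient $\Lambda$ of $\|M\|_p^p/p$ satisfies $\mathcal D(\Lambda)=f(H)$. By optimality it is supported on $\Omega$. Since $\|M\|_{sp}\le\|Y\|_p\le n^{3/2}$, we have $\|\Lambda\|_{sp}\le e^{3/2}<5$. In particular, every row and column of $\Lambda$ has length less than $5$.

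*Moments.* Let $w\in\mathbb R^n$ be the diagonal of $|H|^p=f(H)H$. Then $w_i=\sum_j\Lambda_{ij}Y_{ij}$ and $w_{N+j}=\sum_i\Lambda_{ij}Y_{ij}$. Fix $A$, put $R=\|A\|_{\max}$, and let $E$ equal $Y-A$ on $\Omega$ and zero elsewhere. For $\bar w=(w_1,\dots,w_N)$,

$$\|\bar w\|^2=\langle\Lambda,\operatorname{diag}(\bar w)A\rangle+\sum_iw_i\langle\Lambda_i,E_i\rangle\le5\|\bar w\|\big(R\sqrt L+\|E\|_F\big).$$

Adding the analogous bound for the columns gives

$$\|w\|^2\le50\big(R^2n+2\|E\|_F^2\big). \tag{12}$$

*Stability.* Delete $(i,j)$ from $\Omega$, mark the new solution with primes, and put $\Delta=Y_{ij}-M'_{ij}$. The two solutions agree on the rest of $\Omega$, so

$$J:=\langle f(H)-f(H'),H-H'\rangle=2\Lambda_{ij}\Delta.$$

Let $(\alpha_k,u_k)$ and $(\beta_l,v_l)$ be orthonormal eigensystems of $H$ and $H'$, and put $c_{kl}=u_k^\top v_l$. For every function $h$,

$$u_k^\top\big(h(H)-h(H')\big)v_l=\big(h(\alpha_k)-h(\beta_l)\big)c_{kl}. \tag{13}$$

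Thus $J=\sum_{kl}d_{kl}c_{kl}^2$, where $d_{kl}=(\alpha_k-\beta_l)(f(\alpha_k)-f(\beta_l))$. We have

$$\delta(\alpha_k-\beta_l)^2\le d_{kl}\big(1+|\alpha_k|^p+|\beta_l|^p\big),\qquad\delta\big(g(\alpha_k)-g(\beta_l)\big)^2\le d_{kl}. \tag{14}$$

The first inequality follows by integrating $f'(x)\ge\delta/(1+|x|^p)$. The second follows from $\delta g'(x)^2\le f'(x)$ and Cauchy–Schwarz.

By (13), $\Delta=\sum_{kl}(\alpha_k-\beta_l)c_{kl}\,u_k(i)\,v_l(N+j)$. Cauchy–Schwarz and the first inequality in (14) give

$$\Delta^2\le(J/\delta)\,(1+w_i+w'_{N+j}).$$

The second inequality in (14) gives $\|g(H)-g(H')\|_F^2\le J/\delta$. Therefore

$$w'_{N+j}=\|g(H')e_{N+j}\|^2\le2w_{N+j}+2J/\delta.$$

With $\eta=2|\Lambda_{ij}|/\delta$ we have $J/\delta=\eta|\Delta|$, and so

$$|\Delta|\le\eta(1+w_i+2w_{N+j})+2\eta^2|\Delta|.$$

It follows that

$$\min(1,|\Delta|)\le2\eta\,(1+w_i+2w_{N+j}). \tag{15}$$

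Indeed, for $\eta\le1/2$ we rearrange, and for $\eta>1/2$ the right side exceeds one.

*Summation.* Square (15), sum over $\Omega$, and use the bounds on the rows and columns of $\Lambda$:

$$\sum_{(i,j)\in\Omega}\min(1,\Delta_{ij}^2)\le\frac{96}{\delta^2}\sum_{ij}\Lambda_{ij}^2\big(1+w_i^2+w_{N+j}^2\big)\le\frac{2400}{\delta^2}\big(n+\|w\|^2\big).$$

The squared error after clipping is at most $4\min(1,\Delta_{ij}^2)$. For the set $\Omega^+$ we have $\mathbb E\|E\|_F^2\le(m+1)\|A-Y\|_P^2$. The theorem follows from (6) and (12). ■

The approximation error is multiplied by $O(\log^2n)$. Theorem 3 therefore does not assert vanishing excess risk under noise, and is consistent with the example of Salakhutdinov and Srebro (2010).

### A Bounded Correction Is Not Enough

The penalty $\varphi_\mu$ departs from a linear function only logarithmically. We now show that a bounded departure cannot give Theorem 1.

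Let $\varphi$ be convex and nondecreasing, with $\varphi(0)=0$ and with $\sigma-\varphi(\sigma)$ bounded. Any other positive slope reduces to this case by scaling. By convexity, there is a constant $c_0\ge0$ such that

$$\psi(\sigma)=\varphi(\sigma)-\sigma+c_0$$

is nonnegative, nonincreasing, and tends to zero. Define $k_N=\min\{N^{1/8},\,1/\psi(N^{1/8})\}$, with $1/0=\infty$. Then $k_N\to\infty$.

**Theorem 4** *There are absolute constants $c,C>0$ with the following property. Fix $\varphi$ as above, let $N$ be sufficiently large, and let $m\ge CN(k_N+\log N)$. There are an $N\times N$ sign matrix of rank at most three and a distribution $P$ such that, with probability at least $3/4$, every minimizer of (4) predicts the wrong sign on a set of $P$-mass at least $ck_NN/m$. The same holds with the constraints $M_{ij}=Y_{ij}$.*

*Proof:* The notation here is local to this proof. Let $C_0=1300^2$ and $k=\lfloor k_N/4000\rfloor$. Let $t$ be the largest integer for which $w=C_0k^3t^4$ is at most $N/3$. Put

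$$s=kt,\qquad a=C_0st,\qquad b=k^2a.$$

Then $as^2=bt^2=w$ and $ab=C_0kw$. For large $N$ we have $w\ge N/48$, $t\ge\max(5,2N^{1/8})$ and $k\ge\max(1,2000c_0)$.

*The matrix.* Create pairs of rows $i^\pm$ for $i\le a$, and pairs of columns $j^\pm$ for $j\le b$. From the unpaired rows and columns, give each row pair $s^2$ private columns and each column pair $t^2$ private rows. This uses at most $3w\le N$ rows and at most $3w$ columns.

Set $Y=-1$ where a row $i^-$ meets an unpaired column, and where an unpaired row meets a column $j^-$. Set $Y=1$ elsewhere. There are three distinct rows, so the rank is at most three.

*The distribution.* Let $h(x)=\min(1,\max(0,x-1))$ and $\rho=4\sqrt{abst}$. A uniformly random $a\times b$ sign matrix $\epsilon$ has $\mathbb E\|\epsilon\|_{sp}\le3\sqrt b$, by comparison with a Gaussian matrix. Composing with a 1-Lipschitz function does not increase the expected supremum of a Rademacher sum (Ledoux and Talagrand 1991). Hence we can fix $\epsilon$ such that

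$$\Big|\sum_{ij}\epsilon_{ij}\Big|+\sup_{\|S\|_{tr}\le\rho}\sum_{ij}\epsilon_{ij}h(S_{ij})\le\sqrt{ab}+3\rho\sqrt b\le\frac{ab}{100}. \tag{16}$$

Let $T=\{(i,j):\epsilon_{ij}=-1\}$. The supremum is nonnegative, so $|T^c|\ge0.495ab$. The distribution $P$ has three parts.

- *Anchor* positions are those where a pair meets its own private rows or columns. These $4w$ positions share mass $1/3$ equally.
- *Test* positions are $(i^+,j^-)$ and $(i^-,j^+)$ for $(i,j)\in T$. Each has mass $1/(256C_0m)$, for a total of at most $1/3$.
- *Decoy* positions are $(i^+,j^+)$ and $(i^-,j^-)$ for $(i,j)\in T^c$. They share the remaining mass equally.

For large $C$ and $N$, the following three events hold together with probability at least $3/4$.

1. All anchors are observed. This follows from a union bound.
2. Both decoys are observed for at least 99% of $T^c$. Each element of $T^c$ fails with probability at most $2e^{-m/(6ab)}\le10^{-3}$, and Markov's inequality applies.
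3. Each column pair receives at most $st/64$ test draws. The mean is at most $st/128$, so a Chernoff bound and a union bound apply.

Assume these events from now on.

*Compression.* Form an orthonormal family on the left from three groups: the vectors $(e_{i^+}-e_{i^-})/\sqrt2$, the normalized indicators of the private rows of each $j$, and the vectors $(e_{i^+}+e_{i^-})/\sqrt2$. On the right, use the normalized indicators of the private columns of each $i$, the vectors $(e_{j^+}-e_{j^-})/\sqrt2$, and the vectors $(e_{j^+}+e_{j^-})/\sqrt2$. The compression of $M$ to these families has the form

$$\tilde M=\begin{bmatrix}Q&*\\ *&F\end{bmatrix},\qquad Q\in\mathbb R^{(a+b)\times(a+b)},\quad F\in\mathbb R^{a\times b}.$$

For feasible $M$, the anchors force the first $a$ diagonal entries of $Q$ to be at least $\sqrt2s$, and the last $b$ to be at least $\sqrt2t$. So $\operatorname{tr}Q\ge\tau:=\sqrt2(as+bt)$.

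Let $Q_{12}$ be the upper right $a\times b$ block of $Q$, and put $S=F+Q_{12}$. Then

$$M_{i^+j^+}+M_{i^-j^-}=S_{ij},\qquad M_{i^+j^-}+M_{i^-j^+}=2F_{ij}-S_{ij}. \tag{17}$$

*A cheap interpolant.* Let $O_{ij}=4$ if a test position of $(i,j)$ is observed, and $O_{ij}=0$ otherwise. Define

$$Q^\circ=2\cdot\mathbf 1\mathbf 1^\top+\begin{bmatrix}\frac s2I&-O\\-O^\top&\frac2sO^\top O\end{bmatrix}+D^\circ,$$

where the diagonal matrix $D^\circ$ makes the two groups of diagonal entries exactly $\sqrt2s$ and $\sqrt2t$. The first two terms are positive semidefinite. By event 3, the diagonal entries of $\frac2sO^\top O$ are at most $t/2$. Since $s\ge t\ge5$, we get $Q^\circ\succeq D^\circ\succeq(t/2)I$.

Lift $Q^\circ$ to an $N\times N$ matrix through the first two groups of vectors on each side. The lift equals $Y$ at every observed position. It has $a+b$ nonzero singular values, each at least $N^{1/8}$, with sum $\tau$. Its penalty is therefore at most $\tau+(a+b)(1/k_N-c_0)$.

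*Every minimizer is nearly tight.* Compression does not increase singular values, and $\tilde M$ has $2a+b$ of them. So the penalty of any $M$ is at least $\|\tilde M\|_{tr}-c_0(2a+b)$. For a minimizer under either type of constraint,

$$\|Q\|_{tr}+\|F\|_{tr}\le\|\tilde M\|_{tr}\le\tau+\xi,\qquad\xi:=\frac{a+b}{k_N}+c_0a\le\frac{\sqrt{ab}}{1000}.$$

As $\|Q\|_{tr}\ge\tau$, we obtain $\|F\|_{tr}\le\xi$.

Take an optimal factorization $Q=ZB^\top$ in (1). Each index $l$ has $(\|Z_l\|^2+\|B_l\|^2)/2\ge Q_{ll}$. Hence the first $a$ rows of $Z$ have total squared length at most $2(\sqrt2as+\xi)\le3as$. Likewise, the last $b$ rows of $B$ have total squared length at most $3bt$. Thus

$$\|S\|_{tr}\le3\sqrt{abst}+\xi\le\rho.$$

*Counting errors.* When both decoys of $(i,j)$ are observed, $S_{ij}\ge2$ by (17). Event 2 and (16) give

$$\sum_Th(S_{ij})\ge\sum_{T^c}h(S_{ij})-0.01ab\ge0.48ab.$$

So $S_{ij}>1$ on at least $0.48ab$ elements of $T$. Since $\sum_{ij}|F_{ij}|\le\sqrt{ab}\,\xi$, at most $ab/500$ entries of $F$ reach $1/2$. By (17), at least $0.47ab$ test positions have a negative score, although their label is $1$. Their total mass is at least $0.47kw/(256m)\ge ck_NN/m$. ■

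When $\psi(\sigma)=O(1/\sigma)$, the loss is a factor of order at least $N^{1/8}$. We have not optimized this exponent. This case includes the nuclear norm, its Huber smoothing, and $\sqrt{1+\sigma^2}-1$.

It also includes the equality-constrained program of Guo (2017) on sign labels, with identity features, no bias and a fixed regularization weight $\gamma$. By symmetry and convexity, the feature block can be taken diagonal in the singular bases of the completed matrix. Eliminating it leaves the penalty

$$\min_v\big\{(v-\sigma)^2+\gamma\sqrt{v^2+\sigma^2}\big\}=\sqrt2\,\gamma\sigma-\gamma^2/8+O(1/\sigma).$$

## Optimization Algorithm

The estimator of Theorem 1 minimizes the smooth function $\Psi(M)=\sum_k\varphi_\mu(\sigma_k(M))$ under entrywise constraints. Algorithm 1 applies the accelerated method of Beck and Teboulle (2009), with one singular value decomposition per iteration.

**Algorithm 1** Accelerated Projected Gradient for (4) with $\varphi=\varphi_\mu$

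Start from $M^{(0)}=Q^{(1)}=0$ and $\beta_1=1$. For $t=1,2,\dots$:

1. Decompose $Q^{(t)}=U\operatorname{diag}(\sigma)V^\top$, and set $M^{(t)}=U\operatorname{diag}(\sigma-\mu\varphi_\mu'(\sigma))V^\top$.
2. For $(i,j)\in\Omega$, replace $M^{(t)}_{ij}$ by $Y_{ij}\max(1,Y_{ij}M^{(t)}_{ij})$.
3. Set $\beta_{t+1}=(1+\sqrt{1+4\beta_t^2})/2$ and $Q^{(t+1)}=M^{(t)}+\frac{\beta_t-1}{\beta_{t+1}}(M^{(t)}-M^{(t-1)})$.

Our analysis concerns the exact minimizer, so we need convergence of the predictions as well as of the objective.

**Proposition 2** *In the setting of Theorem 1, if $t\ge32Rn^{3/2}$, then every entry of $M^{(t)}$ is within $1/4$ of the corresponding entry of $\hat M$. The expected sign error of $M^{(t)}$ is therefore at most $18R^2n/(m+1)$.*

*Proof:* We have $0\le\varphi_\mu''\le1/\mu$. By (13), applied to the odd extension of $\varphi_\mu'$, the gradient of $\Psi$ is $(1/\mu)$-Lipschitz. By (10),

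$$\|\hat M\|_F^2\le\sum_iz_i\sum_js_j\le R^2n^2.$$

The convergence bound of Beck and Teboulle (2009) gives

$$\Psi(M^{(t)})-\Psi(\hat M)\le\frac{2\|\hat M\|_F^2}{\mu(t+1)^2}\le\frac1{512Rn}.$$

Let $G_t$ and $G$ be the Gram matrices that Proposition 1 assigns to $M^{(t)}$ and $\hat M$. Let $\zeta_k$ be the eigenvalues of $G^{-1/2}G_tG^{-1/2}$. Since $G_t$ is feasible, first-order optimality of $G$ implies

$$\mu\sum_k(\zeta_k-1-\log\zeta_k)\le2\big(\Psi(M^{(t)})-\Psi(\hat M)\big).$$

The inequality $\zeta-1-\log\zeta\ge\frac14\min(1,(\zeta-1)^2)$ then gives $|\zeta_k-1|\le1/(8R\sqrt n)$ for all $k$. Hence, by (10),

$$|M^{(t)}_{ij}-\hat M_{ij}|\le\frac{\sqrt{z_is_j}}{8R\sqrt n}\le\frac14.\qquad■$$

## Conclusion

An unweighted convex penalty on singular values can complete noiseless low-rank sign matrices at the minimax rate under every sampling distribution. A logarithmic correction to the nuclear norm suffices, and no fixed bounded convex correction does. The same program exploits predictive side information, and a Schatten norm version handles arbitrary bounded real labels up to a factor $O(\log^2n)$. Our results are theoretical, and we have not evaluated the estimators on data. It remains open whether the factor $\log^2n$ can be removed for real-valued or noisy labels.
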